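# Beyond the Backtrack-free Distribution: SampleSearch under Clause Learning with Redrawn Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the solution returned by a first-UIP clause-learning SAT solver that follows a static variable ordering and tosses a new fair coin at every decision. Using such a solver in SampleSearch presumes that it samples the backtrack-free distribution. We show that it is a universal sampler, provided its restart schedule regularly leaves long gaps, as the geometric and Luby schedules do. Given a formula and any polynomial-space sampler of its solutions, we re-encode the formula in polynomial time, changing the solutions only by padding them with zeros, so that the solver imitates that sampler with exponentially small error. The converse holds for solvers that run in polynomial space. Consequently the sampling probabilities are PSPACE-hard to approximate, and EXPTIME-hard if clause deletions also leave long gaps. We further show that with geometric restarts or none, the Markov lower bound can exceed the solution count by an exponential factor with probability close to one. Drawing one random number per variable and reusing it restores the original guarantees.

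## Introduction

In this paper we ask how far the theory of search-based importance sampling extends from backtracking to clause learning.

Estimating the size of a tree from the probability of a random path goes back to (Knuth 1975), and (Gomes *et al.* 2007) used the Markov inequality to turn unbiased estimates into lower bounds on solution counts. (Gogate & Dechter 2007) applied both ideas to *SampleSearch*, a DPLL procedure with random value selection. They proved that it samples the *backtrack-free distribution*, whose probabilities can be computed with $n$ calls to a SAT solver. Their Corollary 1 extends this to every systematic solver with a static variable ordering and values chosen from the proposal distribution, and names minisat as an example.

A clause-learning solver, however, often undoes decisions that could have been extended to a solution. If it then draws new random values, as the pseudocode of *SampleSearch* does at every decision, the argument for DPLL no longer applies. We analyze this reading of the corollary. We have not examined the code used by (Gogate & Dechter 2007) and make no claim about their experiments.

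It is well known that SAT solvers do not sample uniformly (Ermon, Gomes, & Selman 2012), but importance weights are designed to correct for that. (Kroc, Sabharwal, & Selman 2011) estimate counts from runs of minisat with random values, and exclude restarts from their analysis. (Mull, Pang, & Razborov 2020) study the length of the refutations found under a static ordering. We know of no earlier characterization of the distribution of the returned solution.

Our results concern the uniform proposal and solvers whose restarts are *sparse* (Definition 2). First, we show that up to padding and an exponentially small error, every distribution samplable in polynomial space arises as the solver's sampling distribution. For solvers that run in polynomial space, no others arise. Second, we deduce that the sampling probabilities are PSPACE-hard to approximate on formulas with just two solutions. If deletions are sparse as well they are EXPTIME-hard, which is an unconditional lower bound. Third, we construct 3-cnf formulas with $m+1$ solutions whose number is almost always estimated as $2^m$. With geometric restarts or none, they have $O(m)$ variables. Fourth, we note a simple repair.

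Two ideas come from elsewhere. Making a search algorithm carry out an arbitrary computation is familiar from work on pivoting methods (Goldberg, Papadimitriou, & Savani 2013; Disser & Skutella 2015). Gadgets that lure a solver into chosen conflicts were used for running-time lower bounds by (Vinyals 2020).

## Background

Bold letters denote assignments to several variables, and $\mathbf 0$ is the all-zero assignment. All formulas are satisfiable and in conjunctive normal form (cnf). Distances between distributions are in total variation.

### The Backtrack-free Distribution

**Definition 1** (Gogate & Dechter 2007)**.** Let $F$ be a formula over the ordered variables $X_1,\dots,X_n$, and let $Q=\prod_i Q_i(x_i|x_1,\dots,x_{i-1})$ be a proposal. The *backtrack-free distribution* $Q^F$ assigns the variables in order. If both values of $X_i$ extend the current prefix to a solution, $X_i$ is drawn from $Q_i$. Otherwise it takes the only value that does.

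Unless stated otherwise, $Q$ is uniform. If $\mathbf x$ is drawn from $Q^F$, the expected value of the weight $1/Q^F(\mathbf x)$ is the number of solutions. *SampleSearch-LB* divides the smallest of $N$ independent weights by some $\alpha>1$. The result is a lower bound with probability at least $1-\alpha^{-N}$.

### Clause Learning

Algorithm 1 is the standard clause-learning loop, as in minisat (Eén & Sörensson 2003), with a static ordering and random values.

**Algorithm 1** (the solver). Start with no learned clauses and repeat:

1. Run unit propagation, in any order, until a falsified clause is noticed or no clause is unit or falsified.
2. **If** there is a conflict, learn the first-UIP clause and optionally minimize it. Jump back to the second-highest decision level in it (level 0 for a unit clause) and assert its remaining literal. Then optionally restart, and optionally delete learned clauses that are not reasons for current assignments.
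3. **Else if** all variables are assigned, return the assignment.
4. **Else** open a new level and set the earliest unassigned variable by a new fair coin.

The first-UIP clause is obtained by resolving the falsified clause with reason clauses, latest assignment first, until one literal of the current level remains. Minimization may remove a propagated literal whose reasons lead back only to other literals of the clause or to level 0. A restart undoes all levels above 0. The optional choices may depend on the past in any way.

**Definition 2** (Sparse schedules)**.** A set of positive integers is *sparse* if there is a polynomial $p$ such that, for all $L$, any $p(L)$ consecutive positive integers include $L$ consecutive integers outside the set. A solver has *sparse restarts* if it restarts only after conflicts whose serial numbers lie in a fixed sparse set. *Sparse deletions* are defined likewise.

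With no restarts or geometric restarts, $p$ can be linear. For linearly growing intervals and for the Luby sequence (Luby, Sinclair, & Zuckerman 1993), it can be quadratic. We take $p$ to have nonnegative integer coefficients, and use the same $p$ for both schedules.

A solver with sparse restarts always terminates. To see this, list its assignments in the order made, write 0 for a decision and 1 for an implied value, and pad with zeros to $n$ bits. Between restarts this number increases with each backjump, so a run has at most $p(2^n+1)$ conflicts.

### The Redrawing Problem

**Example 1.** Take the ordering $X,A,B$ and the formula
$$(X\vee\neg A)\wedge(\neg A\vee B)\wedge(\neg A\vee\neg B)\wedge(A\vee\neg B).$$
Its solutions are $000$ and $100$, each with backtrack-free probability $1/2$. With probability $1/4$ the solver decides $X=1$, $A=0$ and stops. With probability $1/4$ it decides $X=1$, $A=1$, learns $\neg A$, jumps to level 0 and redraws $X$. It therefore returns $100$ with probability $3/8$.

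The proof of Theorem 1 of (Gogate & Dechter 2007) uses, in Case (3), the fact that an extendable prefix is never abandoned. Example 1 shows that a systematic solver need not have this property.

## Analysis

In this section we determine how large the effect in Example 1 can be. Fix a deterministic Turing machine $M$. An *instance* consists of a formula $F$ over $X_1,\dots,X_m$, a string $w$, and integers $k$ and $\lambda$, such that $M(w,\mathbf z)$ is a solution of $F$ for every *seed* $\mathbf z\in\{0,1\}^k$. "Polynomial" means polynomial in $m+|F|+|w|+k+\lambda$.

**THEOREM 1** (Universality)**.** *Suppose that the solver has sparse restarts and that one of the following holds:*

1. *$M$ runs in polynomial time;*
2. *$M$ runs in polynomial space;*
3. *$M$ runs in time $2^{\mathrm{poly}}$ and the solver has sparse deletions.*

*From any instance one can construct in polynomial time a formula $F'$, with an ordering that begins with $X_1,\dots,X_m$, such that:*

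- *the solutions of $F'$ are exactly the assignments $(\mathbf x,\mathbf 0)$ with $\mathbf x$ a solution of $F$;*
- *the solver's output on $F'$ is within distance $2^{-\lambda}$ of $(M(w,\mathbf z),\mathbf 0)$ for uniform $\mathbf z$.*

*In Case (1), the solver stops after polynomially many conflicts with probability at least $1-2^{-\lambda}$. The construction depends on the solver only through $p$.*

Note that $F'$ and $F$ have the same backtrack-free distribution, apart from the padding. We prove the theorem by making the solver execute programs of a simple kind, and then writing a program for $M$.

### Rule Programs

**Definition 3** (Rule program)**.** A *rule program* over $F$ has three parts.

1. *Address variables* $C_1,\dots,C_T$, where $C_i=X_i$ for $i\le m$.
2. A set $E$ of *cells*. Each cell $e$ has a *scope* $I_e\subseteq\{1,\dots,T\}$. A distinguished *halting cell* $h$ has scope $\{1,\dots,m\}$.
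3. An ordered list of *rules*. Each has a *guard*, which is a cnf over the address variables, a set of cells required to be on, a set required to be off, and a *head* cell. Every rule with head $h$ has guard $F$.

A state of the program consists of values for a prefix of the address and a set of *facts* $(e,\gamma)$ with $\gamma\in\{0,1\}^{I_e}$. Both are initially empty. A cell is *on* if its scope is assigned and these values form a fact with the cell. Otherwise it is *off*. A rule is *enabled* if its guard and its requirements hold and its head is off.

A *round* has three steps.

1. The prefix is extended by fair coins until it is complete or $h$ is on. If $h$ is on, the program returns $(x_1,\dots,x_m)$.
2. The first enabled rule *writes* its head $e$. This adds the fact that turns $e$ on and unassigns all address variables after $\max I_e$, where $\max\emptyset=0$. If no rule is enabled, the program fails.
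3. If the round number is in the restart schedule, an adversary may empty the prefix. If it is in the deletion schedule, the adversary may erase facts that are not currently keeping a cell on.

A cell with empty scope stays on forever once it is written.

**Lemma 1** (Simulation)**.** *Given a rule program and an integer $\kappa$, one can construct an ordered formula $F'$, in time polynomial in $\kappa$ and the sizes of $F$ and the program, whose solutions are those of $F$ padded with zeros. For every $N$, except with probability $N(|E|+1)2^{-\kappa}$, the solver on $F'$ reproduces the first $N$ rounds of the program, with one conflict per write. Its restarts and deletions act as the adversary.*

*Proof.* The ordering has four groups:

- the address variables;
- *sensors* $\sigma_{e,j}$, for cells $e$ and $1\le j\le\kappa$;
- *triggers* $\tau_{r,j}$, for rules $r$ and $1\le j\le\kappa$, in the order of the rules;
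- variables $a_e$, $u_e$ and $d_{e,i}$, for cells $e$ and $i\in I_e\cup\{0\}$.

For each cell $e$, each $i\in I_e$ and each $j$, include the clauses
$$\neg a_e\vee d_{e,0},\quad \neg a_e\vee C_i\vee d_{e,i},\quad \neg a_e\vee\neg C_i\vee d_{e,i},\quad \neg a_e\vee\bigvee_{l\in I_e\cup\{0\}}\neg d_{e,l},\tag{1}$$
$$a_e\vee\neg u_e,\qquad a_e\vee u_e\vee\neg\sigma_{e,j}.\tag{2}$$
For each trigger $\tau$ of a rule with head $e$, include
$$\neg\tau\vee a_e,\qquad\neg\tau\vee\Gamma,\qquad\neg\tau\vee\neg\sigma_{e',j},\qquad\neg\tau\vee a_{e''}\vee u_{e''},\tag{3}$$
for all clauses $\Gamma$ of its guard, all $e'$ required on, all $j$, and all $e''$ required off. Finally include
$$a_h\vee u_h\vee\Gamma,\qquad a_h\vee u_h\vee\neg V,\tag{4}$$
for all clauses $\Gamma$ of $F$ and all variables $V$ other than $X_1,\dots,X_m,a_h,u_h$.

In a solution, (1) forces every $a_e=0$, and then (2) forces $u_e=0$. Hence (4) enforces $F$ and sets all remaining variables to 0. Conversely, each clause of (1)–(3) contains the negation of a variable outside $X_1,\dots,X_m$. So the solutions are as claimed.

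We represent the fact $(e,\gamma)$ by the clause
$$\Lambda(e,\gamma)=\neg a_e\vee\bigvee_{i\in I_e}(C_i\ne\gamma_i).$$
We show by induction that at the start of each round the learned clauses represent exactly the facts, and the decisions are exactly the prefix, with $C_i$ at level $i$.

*Before a trigger is set to 1.* Suppose that $h$ is off, and that the decisions are address variables, sensors, and triggers set to 0. We claim that propagation produces no conflict and yields exactly the following values:

- $a_e=u_e=\sigma_{e,j}=0$ for every cell $e$ that is on and every $j$;
- $\tau=0$ for every trigger of a rule that has a falsified guard clause, a head or required-off cell that is on, or a required-on cell with a sensor equal to 1.

These values follow from the learned clauses, (2) and (3). Nothing else follows, for these reasons. Each clause of (1) and (2) is satisfied if its cell is on, and has two unassigned literals if its cell is off. The clauses (4) have $a_h$ and $u_h$ unassigned. No trigger and no $a_e$ is true. So (3) can propagate only $\neg\tau$, and $\Lambda(e,\gamma)$ can propagate only $\neg a_e$, and they do so exactly in the listed cases.

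The solver therefore completes the address by fair coins, unless $h$ comes on first. It then decides the sensors of all off cells. Except with probability $|E|2^{-\kappa}$, each off cell gets a sensor equal to 1. The unassigned triggers are then exactly those of the enabled rules. Except with probability $2^{-\kappa}$, the first trigger set to 1 belongs to the first enabled rule.

*After a trigger is set to 1.* Let $e$ be the head of that rule. The first clause of (3) gives $a_e=1$, and the other clauses of (3) propagate nothing. The learned clauses of $e$ are satisfied, because $e$ is off and the address is complete. Further propagation is thus confined to the clauses (1) of $e$.

Under the current assignment, these reduce to one unit clause for each $d_{e,i}$ and the clause $\bigvee_l\neg d_{e,l}$. This set is minimally unsatisfiable, so a conflict occurs and its analysis uses all of them. Each contains $\neg a_e$, and $a_e$ was assigned before every $d_{e,i}$. The first-UIP clause is therefore $\Lambda(e,\gamma)$, where $\gamma$ is the current value of the scope. Its address literals are decisions, so minimization leaves it unchanged.

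The solver now jumps to level $\max I_e$, as a write requires. The clause keeping a cell $e'$ on is the reason for $a_{e'}=0$, so it cannot be deleted. This completes the induction.

*When $h$ is on.* The decisions are then a solution $\mathbf x$ of $F$. Propagation gives $a_h=u_h=0$, and (4) assigns all other variables. There is no conflict, since $(\mathbf x,\mathbf 0)$ satisfies every clause. The solver returns $(\mathbf x,\mathbf 0)$. □

### Computing One Bit of the Sample

A *stored bit* $Y$ is a pair of cells $Y^0,Y^1$ with empty scope. It is *unknown* if both are off, and equals $b$ if $Y^b$ is on. Rules can test both conditions. Suppose that stored bits $Z_1,\dots,Z_k$ hold the seed $\mathbf z$, and let $f(\mathbf z)$ be a given bit of $M(w,\mathbf z)$.

A *module* for $Y$ is a list of rules, with its own cells and address variables, all of which require $Y$ to be unknown. It *starts* when the seed is stored, $Y$ is unknown, the prefix is empty, neither $h$ nor its own cells have any facts, and all earlier rules are permanently disabled.

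**Lemma 2.** *Under the hypotheses of Theorem 1, for any polynomially bounded $\eta$, one can construct in polynomial time a module and a number $N\le2^{\mathrm{poly}}$ with the following property. Whenever the module starts, with probability at least $1-2^{-\eta}$ one of its rules fires in every round until it stores $Y=f(\mathbf z)$, and this takes at most $N$ rounds. In Case (1), $N$ is polynomial.*

*Proof.* **Case (1): polynomial time.** Take a polynomial-size circuit of fan-in two for $f$. Use a stored bit for each gate, with $Y$ for the output gate. For each gate and each combination of values of its inputs, include a rule that stores the gate's value if it is unknown. Each round evaluates one gate.

The other two cases need memory that can be cleared. We use cells $g_1,\dots,g_D$, called *digits*, whose scopes are consecutive disjoint blocks of $\nu$ address variables. Every write of our modules either keeps a block or unassigns all of it.

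A *collision* occurs if two draws of the same block give the same value. Once $D$ and $N$ are fixed, choose $\nu$ so that $DN^22^{-\nu}\le2^{-\eta-1}$. This bounds the probability of a collision in $N$ rounds of the module. Without collisions, a redrawn block matches no earlier fact, and hence:

> (∗) Writing $g_j$ turns it on, leaves the earlier digits unchanged, and turns all later digits off. A restart turns all digits off. Deletions do not affect the digits.

**Case (2): polynomial space.** By the construction of (Stockmeyer & Meyer 1973), we can build in polynomial time a cnf $\psi$ and quantifiers $\mathsf Q_i$ such that, for all $\mathbf z$,
$$f(\mathbf z)=\mathsf Q_1v_1\cdots\mathsf Q_qv_q\,\psi(\mathbf z,\mathbf v).$$
Let $\Psi_i(v_1,\dots,v_i)$ be the truth value of this formula with the first $i$ quantifiers removed. Call the value 1 *decisive* for $\exists$, and 0 decisive for $\forall$.

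Use $D=3q$ digits, named in order $V_1,R_1^0,R_1^1,\dots,V_q,R_q^0,R_q^1$, and put $R_0^b=Y^b$. Read $v_i$ as 1 if $V_i$ is on and as 0 otherwise. The rules come in four groups, in this order, with $1\le i\le q$ and $b\in\{0,1\}$:

- (i) If $R_i^b$ is on and $b$ is not decisive for $\mathsf Q_i$, write $V_i$.
- (ii) If $R_i^b$ is on, write $R_{i-1}^b$.
- (iii) For each clause of $\psi$: if all its literals are false, write $R_q^0$.
- (iv) Write $R_q^1$.

Assume (∗), and ignore restarts for the moment. Take a state in which all $R$ cells and $V_{i+1},\dots,V_q$ are off. We claim that the module reaches the state that differs from it only in that $R_i^b$ is on, where $b=\Psi_i(v_1,\dots,v_i)$.

For $i=q$ this is done by (iii) or (iv). Assume the claim for $i$, and take a state as in the claim for $i-1$. The module first turns on $R_i^b$ with $b=\Psi_i(v_1,\dots,v_{i-1},0)$.

- If $b$ is decisive, then $b=\Psi_{i-1}$. Rule (ii) writes $R_{i-1}^b$, which clears $R_i^b$.
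- Otherwise (i) writes $V_i$, which clears $R_i^b$. The module next turns on $R_i^{b'}$ with $b'=\Psi_i(v_1,\dots,v_{i-1},1)=\Psi_{i-1}$. Rule (i) is now disabled because its head is on. So (ii) writes $R_{i-1}^{b'}$, which clears $V_i$ and $R_i^{b'}$.

This proves the claim, and $i=0$ gives $Y=f(\mathbf z)$.

A restart merely begins this evaluation again. Every write of a digit increases the binary number $g_1\cdots g_D$, so $2^D$ consecutive rounds without a restart cannot all write digits. Thus $N=p(2^D)$ suffices.

**Case (3): exponential time.** We follow the standard simulation of Turing machines by Datalog rules (Dantsin *et al.* 2001). Take a one-tape machine that computes $f$ from an input consisting of a fixed string and $\mathbf z$. Choose a polynomial $\ell$ such that it halts in fewer than $2^\ell$ steps and is unaffected by closing its tape into a cycle of $2^\ell$ squares. Include the machine's state in the symbol under the head. Each symbol at time $t+1$ is then determined by three adjacent symbols at time $t$.

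A *record* is a triple (time, position, symbol), written in $\rho=2\ell+O(1)$ bits. After the blocks of the digits, place four *registers* $W_0,\dots,W_3$ of $\rho$ address variables each. Register $W_j$ is the scope of a cell $e_j$. The rules are:

- *Initial.* If $W_0$ is a record of the initial tape, write $e_0$. We use one rule for the blank squares, one for each fixed input square, and two for each seed square, which test the stored seed bit.
- *Copy.* For $j=1,2,3$: if $e_0$ is on and $W_j=W_0$, write $e_j$.
- *Step.* For each triple of symbols: write $e_0$ if $e_1,e_2,e_3$ are on, $W_1,W_2,W_3$ place these symbols at three adjacent positions at a common time $t<2^\ell-1$, and $W_0$ is the resulting record at time $t+1$.
- *Finish.* For each symbol containing a halting state with answer $b$: if $e_0$ is on and $W_0$ has that symbol, write $Y^b$.
- *Idle* (listed last). Write $g_D$; write $g_{D-1}$; and so on down to $g_1$.

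The guards have polynomial-size cnfs without auxiliary variables. Indeed, $y\equiv x+1 \pmod{2^\ell}$ holds exactly when $y_0\ne x_0$ and, for each $j$, the bits $y_{j+1}$ and $x_{j+1}$ differ if and only if $(x_j,y_j)=(1,0)$.

By induction, every fact of $e_0,\dots,e_3$ is a true record, whatever is deleted. So the module can store only the correct answer.

Moreover, while $Y$ is unknown, some content of the registers enables a non-idle rule. Otherwise the facts would be closed under the first three kinds of rules. They would then include the halting record, which enables *Finish*. An idle round unassigns all registers, so the next round is non-idle with conditional probability at least $2^{-4\rho}$.

Put
$$\theta=\rho+\eta+4,\qquad L=(2^{\rho+2}+1)(1+\theta2^{4\rho}),\qquad N=p(L),$$
and let $D$ be least with $2^D>N$. Under (∗), the digits form a counter. An idle round adds one to it, a write of $e_j$ preserves it, and a restart resets it. Hence an idle rule is available throughout the first $N$ rounds.

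These rounds include $L$ consecutive ones outside the deletion schedule. At most $2^{\rho+2}$ of them write some $e_j$, since each such write adds a new fact. Split them into $2^{\rho+2}+1$ equal groups. If the module does not finish, some group is entirely idle. This has probability at most $(2^{\rho+2}+1)\exp(-\theta)\le2^{-\eta-1}$. Adding the probability of a collision completes the proof. □

### Steering the Solver to the Sample

*Proof of Theorem 1.* Put $\eta=\lambda+2+\lceil\log_2m\rceil$. We list the rules in three stages.

*Stage 1.* For $i=1,\dots,k$ and each $b$: if $Z_i$ is unknown and $C_1=b$, write $Z_i^b$. Each of these writes empties the prefix, so the first $k$ rounds store a uniform seed $\mathbf z$.

*Stage 2.* For $i=1,\dots,m$, include the module that stores the $i$-th bit of $\mathbf y=M(w,\mathbf z)$ in a stored bit $Y_i$. By Lemma 2, except with probability $m2^{-\eta}$, the modules run one after another and succeed.

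*Stage 3.* Put $L=m\eta+1$ and $J=p(L)$. Take cells $K_{i,j}$ with scope $\{1,\dots,i-1\}$, for $i\le m$ and $j\le J$. In increasing order of $i$, and for all $j$ and $b$, include the rule: if $Y_i=b$ and $X_i\ne b$, write $K_{i,j}$. The last rule has guard $F$ and head $h$.

During the first $J$ rounds of Stage 3, every $i$ has some $K_{i,j}$ that has never been written. A round with $\mathbf x\ne\mathbf y$ therefore cuts the prefix just before the first wrong variable. A round with $\mathbf x=\mathbf y$ writes $h$ or returns. So only $\mathbf y$ can be returned in these rounds or the next.

The $J$ rounds include $L$ consecutive ones outside the restart schedule. From each of them to the next, the length of the common prefix of $\mathbf x$ and $\mathbf y$ does not decrease. While below $m$, it increases with probability at least $1/2$. Split the $m\eta$ transitions into $m$ groups of $\eta$. Except with probability $m2^{-\eta}$, no group passes without an increase while the length is below $m$. Then $\mathbf x=\mathbf y$ is reached, and the program returns $\mathbf y$ by the following round.

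Thus, against any adversary, the program returns $M(w,\mathbf z)$ within some $N^*\le2^{\mathrm{poly}}$ rounds, except with probability $2m2^{-\eta}\le2^{-\lambda-1}$. In Case (1), $N^*$ is polynomial. Now apply Lemma 1 with $\kappa=\lambda+1+\lceil\log_2(N^*(|E|+1))\rceil$. □

The next result shows that Case (2) cannot be extended for solvers with limited memory.

**Proposition 1** (Converse)**.** *Suppose that the solver has sparse restarts and is implemented in polynomial space. Then there is a polynomial-space machine $M$ such that, for every ordered formula $F$ and every $\lambda$, the solver's output is within distance $2^{-\lambda}$ of $M((F,1^\lambda),\mathbf z)$ for a uniform seed of polynomial length.*

*Proof.* The solver is a Markov chain with $2^{\mathrm{poly}}$ states that always halts, and so it halts within $2^{\mathrm{poly}}$ steps. Its output probabilities are therefore obtained by squaring the transition matrix polynomially many times. As in (Savitch 1970), any entry can be computed recursively in polynomial space. Each squaring multiplies the rounding error by at most $2^{\mathrm{poly}}$, so polynomially many bits of precision suffice. The machine $M$ reads $\mathbf z$ as a number in $[0,1)$ and inverts the cumulative distribution. □

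### Computing the Probability of a Given Sample

For DPLL, the probability of a sample can be found with $n$ SAT calls. For Algorithm 1 the problem is much harder.

**Corollary 1.** *Fix a solver with sparse restarts. Consider formulas with exactly two solutions, both given, and let $P$ be the probability that the solver returns the first.*

1. *Computing $P$ within $2^{-\lambda}$, for $\lambda$ in unary, is #P-hard. This holds even if the solver stops after polynomially many conflicts with probability at least $1-2^{-\lambda}$.*
2. *Distinguishing $P\ge0.99$ from $P\le0.01$ is PSPACE-hard.*
3. *If deletions are also sparse, this distinction is EXPTIME-hard, and so cannot be made in deterministic polynomial time.*

*Proof.* Apply Theorem 1 to the formula with one variable and no clauses, and list the solution $(1,\mathbf 0)$ first. For (1), let $M$ evaluate the circuit $w$ on $\mathbf z$, and take $\lambda=k+3$. Rounding $2^k$ times the approximation of $P$ gives the number of inputs that satisfy $w$. For (2) and (3), take $k=0$ and $\lambda=7$, and let $M$ decide a complete language. The last statement follows from the time hierarchy theorem. □

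In particular, no polynomial-time scheme with SAT calls approximates these probabilities unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$.

## Consequences for Lower Bounding the Solution Counts

One might hope that the backtrack-free weights are still roughly right. We now give a direct construction, much smaller than that of Theorem 1, on which they fail exponentially in short runs.

**THEOREM 2.** *Let the solver have sparse restarts, with polynomial $p$, and arbitrary deletions. For each $m\ge2$ there is a formula $F_m$ with $3m+2+p(2m+1)$ variables, clauses of at most three literals, and $m+1$ solutions, such that $Q^{F_m}(\mathbf 0)=2^{-m}$. The solver returns $\mathbf 0$ within $p(2m+1)$ conflicts with probability at least $1-\epsilon_m$, where*
$$\epsilon_m=p(2m+1)2^{-m}+\exp(-m/6).$$

*Proof.* Put $t=p(2m+1)+m$, and order the variables as
$$X_1,\dots,X_m,\ A_1,\dots,A_t,\ G_1,\dots,G_m,\ H,\ U.$$
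The clauses, for all indices for which they are defined, are
$$\neg X_i\vee X_{i+1},\qquad X_i\vee\neg G_i,\tag{5}$$
$$\neg A_j\vee G_m,\qquad\neg A_j\vee\neg G_{i+1}\vee G_i,\qquad\neg A_j\vee\neg G_1,\tag{6}$$
$$\neg H\vee U,\quad\neg H\vee\neg U,\quad H\vee\neg U,\quad H\vee U\vee\neg G_i,\quad X_m\vee\neg H.\tag{7}$$
In a solution, (7) forces $H=U=G_i=0$ and (6) forces $A_j=0$. The solutions are thus the strings $0^i1^{m-i}$ padded with zeros. Along $\mathbf 0$, both values of every $X_i$ are extendable, so $Q^{F_m}(\mathbf 0)=2^{-m}$.

Say that the solver is in *state $i$* if its decisions are $X_1=\dots=X_i=0$ and all its learned clauses have the form $\neg A_j$ or $\neg A_j\vee G_l$. For $i<m$, propagation sets $G_1,\dots,G_i$ to 0, together with some of the $A_j$ that occur in learned clauses, and nothing else. In state $m$ it sets every variable to 0.

In state $i<m$ the solver tosses a coin for $X_{i+1}$. The value 0 leads to state $i+1$. The value 1 propagates to $X_{i+2},\dots,X_m$, and the solver starts deciding the unassigned $A_j$. These variables occur only negatively, so giving any of them the value 0 has no effect.

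Suppose that some $A_j$ is set to 1. Its clauses (6) then produce a conflict. The variables $H$ and $U$ remain unassigned and (5) is satisfied, so the analysis uses only clauses containing $\neg A_j$. Setting $G_{i+1}=\dots=G_m=1$ would satisfy all of these except $\neg A_j\vee\neg G_{i+1}\vee G_i$, where $G_i$ is omitted if $i=0$. That clause must therefore be used, and it supplies the only literal from a lower level.

The learned clause is thus $\neg A_j\vee G_i$, or $\neg A_j$ if $i=0$. Minimization keeps $G_i$, whose reason contains the decision $X_i$. The solver returns to state $i$, or to state 0 if it restarts.

Before each of the first $p(2m+1)$ conflicts, at least $m$ of the $A_j$ are unassigned. The probability that they are all set to 0 on one of these occasions is at most $p(2m+1)2^{-m}$. Outside this event, the solver can stop only in state $m$.

These conflicts include $2m+1$ consecutive ones outside the restart schedule. To get from the first of them to the last, the coins for the $X$ variables must show $2m$ ones before $m$ zeros. This requires at least $2m$ ones in $3m$ tosses, which has probability at most $\exp(-m/6)$ by Hoeffding's inequality. □

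**Corollary 2.** *Given $N$ independent runs of this solver on $F_m$, with probability at least $1-N\epsilon_m$ the importance sampling estimate is $2^m$ and SampleSearch-LB returns $2^m/\alpha$.*

With geometric restarts or none, $F_m$ has $n=O(m)$ variables. For polynomially many samples, no divisor $\alpha=2^{o(n)}$ therefore restores the guarantee.

### Drawing Each Random Number Once

The repair is a randomized form of a known observation: fixed orders on variables and values make a solver return the lexicographically best solution (Giunchiglia & Maratea 2006).

**Proposition 2.** *Let $Q$ be any proposal. Draw independent uniform numbers $r_1,\dots,r_n\in[0,1)$ once per sample. Change Step 4 of Algorithm 1 to set $X_i=0$ exactly when $r_i<Q_i(0|x_1,\dots,x_{i-1})$. If the solver always terminates, its sampling distribution is $Q^F$.*

*Proof.* Let $\mathbf x$ be the output, and suppose that $X_i$ received its final value by propagation. The decisions then in force were made while $X_i$ was unassigned, so they concern earlier variables. Hence $F$ and $x_1,\dots,x_{i-1}$ imply $x_i$. It follows that whenever both values are extendable, $X_i$ is a decision and its value is determined by $r_i$ through $Q_i$. This is the process of Definition 1. □

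## Summary and Conclusion

The backtrack-free distribution is determined by the solutions, the ordering and the proposal. We showed that under clause learning with redrawn values and sparse restarts, the encoding alone can produce any distribution on the solutions that is samplable in polynomial space, up to exponentially small error. The true probabilities are then PSPACE-hard to approximate, and the backtrack-free weights can give exponentially wrong lower bounds. Corollary 1 of (Gogate & Dechter 2007) is therefore false for Algorithm 1, and true when each variable keeps its random number.

Our constructions are worst-case and use the uniform proposal. In Cases (2) and (3) of Theorem 1, the runs may be exponentially long. We have not measured the bias on practical benchmarks.
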